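# When Is an Effective Sample Size a Real Sample Size? Task-Free Transferability in Multi-source Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Most measures of transferability describe one estimator under one loss. This paper studies a measure that applies to all learning tasks at once: the largest number of i.i.d. target samples that can be simulated from the data, given a known relation among the tasks. We first consider a target that is a known mixture, with weights $\alpha_i$, of $k$ unknown sources on $d$ symbols. When all probabilities lie in $[\frac1{2d},\frac3{2d}]$ and the source sizes satisfy $n_i\ge\max\{d^{2/3},C\log 2k\}$, we determine this number up to universal constants. The effective sample size $(\sum_i\alpha_i^2/n_i)^{-1}$ suggested by the $\chi^2$ analysis of Tong et al. is attained in order once $n_i\ge d\log d$, and can be polynomially too optimistic for smaller sources. We then consider linear feature models with a known reference distribution, density ratios in $[\frac12,\frac32]$, and squared feature norm at most $V$. For any $\rho>0$, we show that $n\ge C_\rho V^{1+\rho}$ samples and a Gaussian observation of the parameter can simulate each other, at the cost of a factor in sample size that depends only on $\rho$. Consequently, under a known bound on the $\chi^2$ Gram matrix of the tasks, the measure is given up to such factors by the quadratic program of Tong et al., with signed weights and model complexity set to one. This holds when the source sizes and the resulting number are at least $C_\rho V^{1+\rho}$ and $n_i\ge C\log 2k$.

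## 1 Introduction

Multi-source transfer learning uses data from related tasks to make up for a shortage of target data, and its basic question is how much these data are worth. Tong, Xu, Huang and Zheng [1] answered this question for a convex combination of empirical distributions under the $\chi^2$ loss. Their testing loss is a squared bias plus a variance term, which is governed by

$$N_\alpha\triangleq\Big(\sum_i\alpha_i^2/n_i\Big)^{-1}.\tag{1}$$

Here $\alpha_i$ is the weight of task $i$ and $n_i$ is its sample size. The same quantity appears in bounds for weighted risk minimization [2], and is known in survey statistics as the effective sample size [3].

However, (1) is a statement about weighted averages. It does not say that a user who wants to train another model, run a test or build a confidence set has $N_\alpha$ samples to work with. The standard way to serve all such users is to draw from each source in proportion to its weight. This exhausts a source after about $\min_i n_i/\alpha_i$ draws, which can be smaller than $N_\alpha$ by an arbitrary factor. Gaussian approximation explains (1) in fixed dimension, but the bounds for $d$ symbols in [6, 7] vanish only when $n\gg d^2$.

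In this paper, we ask when the effective sample size is a real one. We measure transferability by the number of i.i.d. target samples that can be simulated from the data. Any algorithm can be run on such samples, and its guarantee carries over for every bounded loss. We find that the $\chi^2$ analysis of [1] has this universal meaning as soon as the sample sizes slightly exceed the model complexity, and that it can fail below this point.

Our contributions are the following.

- On finite alphabets, we give an algorithm that selects an approximately i.i.d. subsample from the weighted mixture of the tasks. When every symbol is sampled often enough, its size is set by a symbol-by-symbol version of the variance term of [1] (Theorem 2).
- For known mixtures of near-uniform sources with $n_i\ge\max\{d^{2/3},C\log2k\}$, we determine the task-free transferability up to universal constants. The formula has three regimes and a threshold at $d\log d$ (Theorem 3).
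- For linear feature models of complexity $V$, with a known reference and bounded density ratios, we give explicit conversions between samples and Gaussian observations. They lose only a constant factor from sample size $C_\rho V^{1+\rho}$ on (Theorem 6).
- In that range, we show that the quadratic program of [1], with complexity one and signed weights, gives the order of the task-free transferability under a known Gram bound. No procedure, linear or not, does better in order (Theorem 5).

All proofs are in the supplementary material that follows the references.

## 2 Problem Formulation and Analysis

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be the space of labeled examples. Task $0$ is the target and tasks $1,\dots,k$ are the sources. For each $i$ we observe $n_i$ i.i.d. samples from $P^{(i)}$, independently across tasks, and $n_0=0$ is allowed. Logarithms are natural, TV is the total variation distance, and $\asymp$ denotes equality up to universal constant factors.

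### 2.1 Task-Free Transferability

What is known about the tasks is described by a class $\mathcal C$ of tuples $(P^{(0)},\dots,P^{(k)})$.

**Definition 1.** *A converter of size $N$ is a randomized map $T$ from the data to $\mathcal Z^N$. Let*

$$\delta_N(\mathcal C)\triangleq\inf_T\sup_{\mathcal C}\ \mathrm{TV}\big(\text{law of }T(\text{data}),\,(P^{(0)})^{\otimes N}\big).$$

*The task-free transferability is $N^*(\mathcal C)\triangleq\sup\{N:\delta_N(\mathcal C)\le 1/10\}$.*

The quantity $\delta_N$ is a Le Cam deficiency [4, 5], and it is nondecreasing in $N$. If a converter has error $\delta$, then running any algorithm on its output, in place of $N$ real target samples, changes every expected loss in $[0,1]$ by at most $\delta$.

For comparison, let $\alpha$ be a probability vector and $P_\alpha\triangleq\sum_i\alpha_iP^{(i)}$. On a finite alphabet, the testing loss in [1, Theorem 3] is

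$$\chi^2(P^{(0)},P_\alpha)+\sum_z\sum_i\frac{\alpha_i^2}{n_i}\,\frac{P^{(i)}(z)(1-P^{(i)}(z))}{P^{(0)}(z)},\tag{2}$$

where $\chi^2(P,Q)=\sum_z(P(z)-Q(z))^2/P(z)$. By Pinsker's inequality, $N$ samples from $P_\alpha$ are within $\sqrt{N\chi^2(P^{(0)},P_\alpha)/2}$ of $N$ target samples. The bias term therefore has a task-free meaning already, and the difficulty lies in the variance term.

### 2.2 Multi-source Transfer on Finite Alphabets

Let $|\mathcal Z|=d\ge2$, and omit the tasks of weight zero. To obtain $N$ samples from $P_\alpha$, we would like to keep each sample of task $i$ with probability about $N\alpha_i/n_i$. For a scarce source this number exceeds one. Algorithm 1 uses it regardless, and lets the randomness of the other tasks absorb the resulting negative probabilities.

**Algorithm 1: Signed Thinning** (inputs $\alpha$, $N$, and $0<\eta<1/3$)

1. Draw $M_i\sim\mathrm{Poi}((1-\eta)n_i)$ and take $M_i$ samples from task $i$. Let $X_i(z)$ count the symbol $z$ among them, and set $\lambda_i=\frac{(1+\eta)N\alpha_i}{(1-\eta)n_i}$.
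2. For each $z$, expand $\prod_i(1-\lambda_i+\lambda_iw)^{X_i(z)}=\sum_yc_yw^y$. Draw $y$ with probability proportional to $\max\{c_y,0\}$, and keep $y$ of the samples equal to $z$, chosen at random.
3. Shuffle the kept samples and return the first $N$.

Here and below, an algorithm that runs out of samples returns an arbitrary output.

**Theorem 2.** *Let $\lambda=\max\{1,\max_i\lambda_i\}$, and suppose that*

$$N\sum_i\frac{\alpha_i^2}{n_i}P^{(i)}(z)\le(1-3\eta)P_\alpha(z)\qquad\text{for all }z.\tag{3}$$

*Then the TV distance between the output of Algorithm 1 and $P_\alpha^{\otimes N}$ is at most*

$$C\sum_{z:P_\alpha(z)>0}e^{-cNP_\alpha(z)/\lambda^2}+\sum_ie^{-cn_i}+e^{-cN},$$

*where $C,c>0$ depend only on $\eta$. If all $\lambda_i\le1$, the first sum can be dropped.*

Condition (3) is essentially the variance term of (2), with the sum over symbols replaced by a maximum. The algorithm does not need to know any of the distributions. Since it only selects samples, it also applies to continuous data, provided that the conditional law of an example given some $d$-valued feature is the same in all tasks.

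To see that the algorithm is optimal, let $\alpha$ be a probability vector on the sources. For $0<\gamma<1$, let $\mathcal M_\gamma(\alpha)$ be the class of tuples with

$$P^{(0)}=\sum_{i=1}^k\alpha_iP^{(i)},\qquad|dP^{(i)}(z)-1|\le\gamma\quad\text{for all }i,z.$$

**Theorem 3.** *There is a universal $C_0$ such that, if $n_i\ge\max\{d^{2/3},C_0\log2k\}$ for $i=1,\dots,k$, then*

$$N^*(\mathcal M_{1/2}(\alpha))\asymp n_0+\Bigg(\sum_{i=1}^k\frac{\alpha_i^2}{n_i}+\max_{1\le i\le k}\min\Big\{\frac{\alpha_i}{n_i},\frac{\alpha_i^2\,d\log d}{n_i^2}\Big\}\Bigg)^{-1}.\tag{4}$$

The sum in (4) is $1/N_\alpha$, and the maximum is a penalty that does not appear in (2). It is harmless for a source with $n_i\ge d\log d$. For smaller sources it reflects a particular task, that of naming symbols that are rare under the source. An absent symbol is only weak evidence of rarity, whereas a large target sample produces stronger evidence through its lowest counts.

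Above the threshold, even the constant in (1) is correct as $\gamma\to0$.

**Corollary 4.** *Fix $\gamma$. Let $n_0=0$ and $\min_{i\ge1}n_i/(d\log d+\log k)\to\infty$. Then $\delta_N(\mathcal M_\gamma(\alpha))\to0$ if $\limsup N/N_\alpha<\frac{1-\gamma}{1+\gamma}$, and $\liminf\delta_N(\mathcal M_\gamma(\alpha))>0$ if $\liminf N/N_\alpha>1$.*

## 3 Parametric Models and Conversion Algorithms

### 3.1 Transferability Measure with Pre-trained Features

We now allow an arbitrary sample space and biased sources. Let $R$ be a known reference distribution from which we can sample. Let $\phi:\mathcal Z\to\mathbb R^r$ be a known feature map with

$$\mathbb E_R\phi=0,\qquad\mathbb E_R\phi\phi^{\mathrm T}=I,\qquad\|\phi(z)\|^2\le V\ \text{ for all }z.$$

In particular $r\le V$. We consider the model

$$P_g\triangleq(1+\langle g,\phi\rangle)R,\qquad|\langle g,\phi(z)\rangle|\le\tfrac12\ \text{ for all }z.\tag{5}$$

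Then $g=\mathbb E_{P_g}\phi$, and the $\chi^2$-distance with reference $R$ between $P_g$ and $P_{g'}$ is $\|g-g'\|^2$.

The factorized classifier of [1, Section 3] has this form. There $R=P_X^{(0)}P_Y^{(0)}$, and $\phi$ is the tensor product of the whitened network features with an orthonormal basis of centered functions of the label. A finite alphabet with uniform $R$ is the case $V=d-1$.

Given a positive semidefinite $k\times k$ matrix $H$, let $\mathcal G(H)$ be the class of tuples $P^{(i)}=P_{g_i}$ in (5) such that

$$\Big\|\sum_{i=1}^k\beta_i(g_i-g_0)\Big\|^2\le\beta^{\mathrm T}H\beta\qquad\text{for all }\beta\in\mathbb R^k.$$

Thus $H$ bounds the Gram matrix of the source biases, and it can record that these biases cancel. With $D=\operatorname{diag}(1/n_1,\dots,1/n_k)$, define

$$N_H\triangleq n_0+\mathbf 1^{\mathrm T}(H+D)^{-1}\mathbf 1.$$

Equivalently, with $\beta_0=0$ when $n_0=0$,

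$$\frac1{N_H}=\min_{\beta_0+\dots+\beta_k=1}\Big\{\sum_{i,j\ge1}\beta_iH_{ij}\beta_j+\sum_{i=0}^k\frac{\beta_i^2}{n_i}\Big\}.\tag{6}$$

This is the program of [1, Theorems 3 and 4], with the complexity factors replaced by one and the sign constraints removed.

**Theorem 5.** *Suppose that $n_i\ge C_0\log2k$ for $i\ge1$, and let $\underline n=\min\{n_1,\dots,n_k,N_H\}$.*

1. *If $\underline n\ge V$, then $N^*(\mathcal G(H))\le120N_H$.*
2. *If $0<\rho\le1$ and $\underline n\ge C_\rho V^{1+\rho}$, then $N^*(\mathcal G(H))\ge c\rho^2N_H$.*
3. *If $\underline n\ge CV\log^3(eV)$, then $N^*(\mathcal G(H))\ge cN_H/\log^2(eV)$.*

*Here $C_0,C,c>0$ are universal and $C_\rho$ depends only on $\rho$.*

Model complexity therefore decides when the formula applies, but does not enter its value. Section 4 shows that the source sizes in part 2 cannot be lowered to $V^{1-\rho}$.

### 3.2 Sample Conversion Algorithms

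Signed thinning treats each symbol separately, which is impossible for general features. We instead convert the samples into a Gaussian vector, and then convert this vector back into samples.

Fix an integer $s\ge2$ and put $\sigma=8\sqrt s$. Let $\zeta$ follow the $s$-point Gauss–Hermite rule [22]. It is supported on the zeros of the Hermite polynomial $He_s$, satisfies $|\zeta|\le2\sqrt s$, and has the same first $2s-1$ moments as a standard normal variable. Let $\xi$ take the value $\sigma u$ with probability $(1+u/\sigma)\Pr(\zeta=u)$.

For real weights $\beta_i$, not all zero, we omit the tasks of weight zero and write

$$v=\sum_i\frac{\beta_i^2}{n_i},\qquad m=\frac{v}{\max_i(\beta_i/n_i)^2}\ \ge\ \min_in_i.$$

**Algorithm 2: Samples to Gaussian**

1. Take $\mathrm{Poi}(n_i/2)$ samples from task $i$, and map each of them to $2\beta_i\phi(z)/n_i$. Call all these vectors $a_1,a_2,\dots$
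2. Let $B=\sum_la_la_l^{\mathrm T}$. If $B\not\preceq8vI$, return an arbitrary output.
3. Return $\sum_l\xi_la_l+\Gamma$. Here the $\xi_l$ are independent copies of $\xi$, and $\Gamma\sim\mathcal N(0,\sigma^2(25vI-B))$.

**Algorithm 3: Gaussian to Samples** (inputs $G\in\mathbb R^r$ and $N$)

1. Set $A=I/(12\sigma^2N)$.
2. Repeat the following $4N$ times.
   - Draw $z\sim R$ and a fresh copy of $\zeta$, and set $w=A\phi(z)$.
   - Accept $z$ with probability $\frac12(1+\langle G,\phi(z)\rangle-\zeta/\sigma)$, clipped to $[0,1]$.
   - Update $G\leftarrow G+\sigma\zeta w$ and $A\leftarrow A+\sigma^2ww^{\mathrm T}$.
3. Return the first $N$ accepted points.

**Theorem 6.** *Let $\epsilon_s(x)\triangleq3V\big[(V/x)^{s-3/2}+e^{-x/(3V)}\big]$.*

*(a) Let $P^{(i)}\le2R$ be arbitrary distributions, and let $g_i=\mathbb E_{P^{(i)}}\phi$. If $m\ge4V$, the output of Algorithm 2 is within TV distance $\epsilon_s(m)+\sum_ie^{-n_i/6}$ of*

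$$\mathcal N\Big(\sum_i\beta_ig_i,\ 1600\,sv\,I\Big).$$

*(b) Let $g$ satisfy (5), let $N\ge4V$, and let $G\sim\mathcal N(g,I/(768sN))$. Then the output of Algorithm 3 is within TV distance $\epsilon_s(N)$ of $P_g^{\otimes N}$.*

The idea of part (a) is a cancellation of cumulants. The moment generating function of $\xi$ agrees with $(1+t)e^{\sigma^2t^2/2}$ up to order $2s-2$. The noise $\Gamma$ completes the Gaussian factors to a fixed covariance, and the Poisson average of the remaining product $\prod_l(1+\langle t,a_l\rangle)$ is exactly $\exp\langle t,\sum_i\beta_ig_i\rangle$. Each sample uses up noise only in its own direction, which is why no factor of the dimension is lost. In part (b), the update of $G$ makes it almost independent of the decision just taken, so that it can be used again.

Applying Theorem 6 to each task separately gives a statement that needs no knowledge of how the tasks are related.

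**Corollary 7.** *Let all tasks follow (5) with $n_i\ge4V$. Let $\mathcal E(t)$ be the experiment with independent observations $\mathcal N(g_i,I/(tn_i))$. The samples can simulate $\mathcal E(1/(1600s))$, and $\mathcal E(768s)$ can simulate the samples, each with TV error at most $\sum_i(\epsilon_s(n_i)+e^{-n_i/6})$.*

For $n_i\ge C_\rho V^{1+\rho}$, the choice $s=2+\lceil1/\rho\rceil$ makes each summand small. Up to this error and constant factors in the sample sizes, every problem with bounded loss in the model (5) is then a Gaussian problem in the $\chi^2$ geometry of [1].

## 4 Examples

**A single source.** If $\|g_1-g_0\|^2\le H$, then $N_H=n_0+(H+1/n_1)^{-1}$. In comparison, when both complexity factors equal $V$, the optimal loss of [1, Theorem 2] corresponds to $n_0+(H/V+1/n_1)^{-1}$ samples. A tolerance for dissimilarity that grows with the model is thus a feature of estimating the whole model, and does not extend to all tasks.

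**A scarce source.** Let $n_0=0$ and $\alpha=(1-a,a)$ with $a\le1/2$. Let $n_2=n\ge\max\{d^{2/3},C_0\log4\}$ and $n_1\ge n/a^2$. Theorem 3 gives

$$N^*\asymp\begin{cases}n/a,&n\le a\,d\log d,\\ n^2/(a^2d\log d),&a\,d\log d\le n\le d\log d,\\ n/a^2,&n\ge d\log d.\end{cases}$$

Proportional drawing always gives order $n/a$, and (1) always predicts order $n/a^2$.

This class equals $\mathcal G(hh^{\mathrm T})$ with $h=(-a,1-a)$. For $\rho\le1/3$, $n=d^{1-\rho}$ and $a=d^{-\rho}$, we have $N_H\ge d^{1+\rho}/2$ but $N^*\asymp d$. Hence the formula (6) can fail by a polynomial factor for sources of size $V^{1-\rho}$.

**A target outside the convex hull.** Suppose that $g_0=2g_1-g_2$ and $n_1=n_2=n$. The tuple lies in $\mathcal G(hh^{\mathrm T})$ with $h=(1,2)$, and the weights $(2,-1)$ give $N_H\ge n/5$. For $n\ge C_\rho V^{1+\rho}$, two biased sources therefore yield order $\rho^2n$ target samples without any labeled target data.

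## 5 Related Work

**Theoretical Analyses of Transferability.** The closest work is [1]. Related analyses treat weighted risk minimization [2], classification rates [14], adaptation to unknown biases [15], and the joint choice of weights and transfer quantities [16]. Each concerns a particular estimation or pr\-ediction problem. Akdemir [13] proposes Le Cam deficiency as a criterion for transfer. Our contribution is to evaluate the resulting sample count for several sources in growing dimension.

**Comparison of Experiments.** The notion of deficiency and its theory in fixed dimension are classical [4, 5]. Nussbaum [8] proved Gaussian equivalence for sufficiently smooth densities. For near-uniform multinomials, Carter [6] and Ouimet [7] bound the distance to a Gaussian experiment by $O(d\log d/\sqrt n)$ and $O(d/\sqrt n)$, respectively. Those results lose nothing in sample size. Theorem 6 gives up a constant factor, and in exchange reaches nearly linear sample sizes for arbitrary bounded features.

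**Simulating Samples.** Inverse sampling [9] extracts simple random samples from survey data using the design alone, whereas Algorithm 1 also uses the observed values. Sample amplification [10, 11] enlarges a sample from a single distribution, by order $n/\sqrt d$ on $d$ symbols, and has been applied to risk estimation [12].

**Techniques.** Scalar maps between Bernoulli and Gaussian variables are used in average-case reductions [17, 18]. Solving for a signed kernel and discarding its negative part is the approach of [19]. The unbiased extrapolation $(1-\lambda+\lambda w)^X$ with $\lambda>1$ underlies the Good–Toulmin estimator [21], and moment matching by Gauss quadrature is used for mixtures in [20]. We combine these ideas with saddle-point estimates and Lindeberg's replacement method.

## 6 Conclusion

This paper identifies when the effective sample size of multi-source transfer counts real samples. For known mixtures of near-uniform sources above the stated minimum size, the answer is exact up to constants. For linear feature models, the $\chi^2$ quadratic program gives the answer once the sample sizes exceed $C_\rho V^{1+\rho}$.

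The formulas require a known relation among the tasks, Section 3 also requires a known reference, and the constants have not been optimized. We do not know whether the logarithmic loss in Theorem 5(3) is necessary for general features.

# Supplementary Material

Auxiliary notation is local to each proof.

## A Proof of Theorem 2

We first show that a product of signed Bernoulli factors is almost positive when its variance is large.

**Lemma 8.** *For every $K\ge1$ there are $C,c>0$ with the following property. Let $\lambda\ge1$, $\kappa\ge0$ and $p_1,\dots,p_M\in[0,\lambda]$, and write*

$$F(w)=e^{\kappa(w-1)}\prod_l(1-p_l+p_lw)=\sum_yc_yw^y,$$

$$\omega=\kappa+\sum_lp_l(1-p_l),\qquad\bar\omega=\kappa+\sum_lp_l(1+p_l).$$

*If $\bar\omega\le K\omega$ and $\omega\ge C\lambda^2$, then $\sum_y\max\{-c_y,0\}\le e^{-c\omega/\lambda^2}$.*

*Proof.* For complex $t$ with $|t|\le1/(4\lambda)$ we have $|p_l(e^t-1)|\le1/3$. Hence $\Lambda(t)=\log F(e^t)$ is analytic there, with $\Lambda(0)=0$. Put $q_l=p_le^t/(1-p_l+p_le^t)$. Then

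$$\Lambda''=\kappa e^t+\sum_lq_l(1-q_l),\qquad\Lambda'''=\kappa e^t+\sum_lq_l(1-q_l)(1-2q_l).$$

Since $|q_l|\le2p_l$, $|1-q_l|\le\frac32(1+p_l)$ and $|1-2q_l|\le5\lambda$, we have $|\Lambda'''|\le15K\lambda\omega$. With $t_0=1/(30K\lambda)$, it follows that

$$|\Lambda''(t)-\omega|\le\omega/2\qquad\text{for }|t|\le t_0.$$

For every real $q$, including those outside $[0,1]$,

$$|1-q+qe^{\mathrm i\theta}|^2=1-2q(1-q)(1-\cos\theta)\le e^{-2q(1-q)(1-\cos\theta)}.$$

Therefore, for real $|t|\le t_0/2$ and $|\theta|\le\pi$,

$$\frac{|F(e^{t+\mathrm i\theta})|}{F(e^t)}\le e^{-\Lambda''(t)(1-\cos\theta)}\le e^{-\omega\theta^2/\pi^2}.\tag{7}$$

Cauchy's formula gives

$$c_y=\frac{e^{\Lambda(t)-ty}}{2\pi}\int_{-\pi}^{\pi}\frac{F(e^{t+\mathrm i\theta})}{F(e^t)}e^{-\mathrm iy\theta}\,d\theta.\tag{8}$$

*Central coefficients.* Suppose that $|y-\Lambda'(0)|\le\omega t_0/4$. Choose a real $|t|\le t_0/2$ with $\Lambda'(t)=y$, and substitute $\theta=u/\sqrt\omega$. For $|u|\le u_0\le t_0\sqrt\omega/2$, the integrand in (8) equals

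$$\exp\Big(-\frac{\Lambda''(t)}{2\omega}u^2+O\big(K\lambda u_0^3/\sqrt\omega\big)\Big),\qquad\frac{\Lambda''(t)}{\omega}\in\Big[\frac12,\frac32\Big].$$

Elsewhere its modulus is at most $e^{-u^2/\pi^2}$ by (7). Take $u_0$ to be a large absolute constant, and then take $C$ large. The integral is then positive, so $c_y>0$.

*Tails.* Suppose that $y>\Lambda'(0)+\omega t_0/4$, and take $t=t_0/8$. Equations (7) and (8) give

$$|c_y|\le\omega^{-1/2}\exp\big(-t(y-\Lambda'(0))+\tfrac34\omega t^2\big).$$

The sum over these $y$ is at most $2(t\sqrt\omega)^{-1}e^{-5\omega t^2/4}$. The left tail is treated in the same way with $t=-t_0/8$. For large $C$, the two tails add up to at most $e^{-c\omega/\lambda^2}$. ∎

*Proof of Theorem 2.* Supply extra samples whenever $M_i>n_i$. This changes the law of the output by at most $\sum_ie^{-cn_i}$. The counts $X_i(z)$ are then independent Poisson variables.

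Fix $z$ with $P_\alpha(z)>0$, and write

$$\nu_i=\mathbb EX_i(z),\qquad\mu=\sum_i\nu_i\lambda_i=(1+\eta)NP_\alpha(z).$$

Since $(1+\eta)(1-3\eta)\le(1-\eta)^2$, condition (3) implies $\sum_i\nu_i\lambda_i^2\le(1-\eta)\mu$.

We claim that the number of kept copies of $z$ is within $Ce^{-c\mu/\lambda^2}$ of $\mathrm{Poi}(\mu)$. By enlarging $C$, we may assume that $\mu/\lambda^2$ exceeds a large constant depending on $\eta$.

Give each sample equal to $z$ an independent uniform time $t_l\in[0,1]$, and set $p_l=\lambda_i$ if it comes from task $i$. Let $\mathbf c(t)$ be the coefficient sequence of

$$F_t(w)=e^{(1-t)\mu(w-1)}\prod_{t_l\le t}(1-p_l+p_lw).$$

By the Poisson generating function, $\mathbf c(t)$ is the conditional expectation of $\mathbf c(1)$ given the arrivals up to time $t$. It is integrable in $\ell_1$, because $\mathbb E\prod_l(1+2p_l)<\infty$. Also, $\mathbf c(0)$ is the mass function of $\mathrm{Poi}(\mu)$.

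Let $\omega_t$ and $\bar\omega_t$ be the quantities of Lemma 8 for $F_t$. Their means satisfy $\mathbb E\omega_t\ge\eta\mu$ and $\mathbb E\bar\omega_t\le2\mu$. After centering, both are compensated Poisson sums with jumps at most $2\lambda^2$ and variance at most $4\lambda^2\mu$.

Let $\tau$ be the first time that either deviates from its mean by more than $\eta\mu/4$, or $\tau=1$ if this never happens. Bernstein's maximal inequality gives

$$\Pr(\tau<1)\le4e^{-c\mu/\lambda^2}.$$

The bound on the jumps gives $\omega_\tau\ge\eta\mu/2$ and $\bar\omega_\tau\le3\mu$. Thus Lemma 8 applies to $F_\tau$ with $K=6/\eta$.

Let $\pi(t)$ be the normalized positive part of $\mathbf c(t)$. The coefficients sum to one, so $\frac12\|\pi(\tau)-\mathbf c(\tau)\|_1$ equals the negative mass of $\mathbf c(\tau)$. Optional stopping gives $\mathbb E\mathbf c(\tau)=\mathrm{Poi}(\mu)$. Hence

$$\mathrm{TV}\big(\mathbb E\pi(1),\mathrm{Poi}(\mu)\big)\le\Pr(\tau<1)+e^{-c\mu/\lambda^2},$$

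which proves the claim. If all $\lambda_i\le1$, then $\pi(1)=\mathbf c(1)$ and the distance is zero.

The kept counts are independent across symbols, so these errors add. Shuffling exactly Poisson counts gives $\mathrm{Poi}((1+\eta)N)$ i.i.d. samples from $P_\alpha$. There are fewer than $N$ of them with probability at most $e^{-cN}$. ∎

## B Two Impossibility Bounds

**Lemma 9.** *Let $\mathbb E_R\psi=0$, $\mathbb E_R\psi^2=1$, and $|a_i\psi|\le\kappa\le1/2$ for $i=0,\dots,k$. If $\mathcal C$ contains both tuples $P_\pm^{(i)}=(1\pm a_i\psi)R$, then*

$$2\sqrt{2\delta_N(\mathcal C)}\ge\exp\Big(-\frac{1+2\kappa^2}2\sum_{i=0}^kn_ia_i^2\Big)-\exp\Big(-\frac{Na_0^2}2\Big).$$

*In particular, $\delta_N(\mathcal C)>1/10$ if $\sum_in_ia_i^2\le1/20$ and $Na_0^2\ge6$.*

*Proof.* The Hellinger affinity of $P_+^{(i)}$ and $P_-^{(i)}$ is $\mathbb E_R\sqrt{1-a_i^2\psi^2}$. For $u\in[0,1]$,

$$1-\tfrac u2(1+u)\le\sqrt{1-u}\le1-\tfrac u2.$$

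Together with $a_i^2\le\kappa^2$ and $\log(1-x)\ge-x/(1-x)$, this places the affinity between $e^{-(1+2\kappa^2)a_i^2/2}$ and $e^{-a_i^2/2}$.

Affinity is multiplicative over independent samples, and cannot decrease under a converter. Moving either of its arguments by $\delta$ in TV changes it by at most $\sqrt{2\delta}$. This proves the inequality. The last claim follows from $e^{-3/80}-e^{-3}>2\sqrt{1/5}$. ∎

**Lemma 10.** *There is a universal $d_0$ with the following property. If $d\ge d_0$, $\alpha_j>0$, $n_j\ge d^{2/3}$ and*

$$N\ge10^7\max\Big\{n_0,\ \frac{n_j}{\alpha_j},\ \frac{n_j^2}{\alpha_j^2d\log d}\Big\},$$

*then $\delta_N(\mathcal M_{1/2}(\alpha))>1/2$.*

*Proof.* Replacing $n_0$ by $\max\{n_0,n_j\}$ only helps the converter and preserves the hypothesis. So assume $n_0\ge n_j$. Set

$$\ell=\log d,\quad\nu=\frac{2n_j}d,\quad\nu_0=\frac{2n_0}d,\quad\mu=\frac N{2d},\quad\psi=\min\{\mu,\sqrt{\mu\ell}\}.$$

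The hypothesis gives $\mu\ge10^6\nu_0$ and $\alpha_j\psi\ge10^3\nu$. Put

$$\Delta=d^{-1/3},\qquad b=\Delta/\psi,\qquad a=b/\alpha_j.$$

Then $a\nu\le\Delta/10^3$. Since $\nu\ge2\Delta$, also $b\le a<1/2$.

Attach independent uniform signs $\theta_z$ to $2\lfloor d/2\rfloor$ symbols. Given the signs, draw independent counts

$$X_z\sim\mathrm{Poi}(\nu(1+a\theta_z)),\quad X_z^0\sim\mathrm{Poi}(\nu_0(1+b\theta_z)),\quad Y_z\sim\mathrm{Poi}(\mu(1+b\theta_z)).$$

The task is to name $\lceil d^{0.9}\rceil$ of these symbols whose average sign is at most $-\Delta/30$. Given either $(X,X^0)$ or $Y$, the signs are independent. The posterior mean of a sign is the hyperbolic tangent of half its log-likelihood ratio.

*Every rule based on $(X,X^0)$ fails.* Half the log-likelihood ratio at $z$ is

$$X_z\operatorname{artanh}a-a\nu+X_z^0\operatorname{artanh}b-b\nu_0\ \ge\ -a\nu+b(X_z^0-\nu_0).$$

If $\psi=\mu$, then $b\nu_0\le\Delta/10^6$. If $\psi=\sqrt{\mu\ell}$, the Poisson lower-tail bound shows that, with probability at least $1-1/d$, all symbols satisfy

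$$X_z^0-\nu_0\ge-b\nu_0-2\sqrt{\nu_0\ell}.$$

In this case $b^2\nu_0\le\Delta^2/\ell$ and $2b\sqrt{\nu_0\ell}\le2\Delta/10^3$.

In both cases, for large $d$, all posterior means are at least $-\Delta/100$ with probability at least $1-1/d$. By Hoeffding's inequality, every randomized rule succeeds with probability at most

$$1/d+\exp(-d^{0.9}\Delta^2/7200)=O(1/d).$$

*A rule based on $Y$ succeeds.* First let $\mu\le\ell/25$, and call $z$ low if $Y_z=0$. A low symbol has half log-likelihood ratio $-\Delta$. A symbol is low with probability at least $d^{-1/25}/2$.

Now let $\mu>\ell/25$, so that $\psi\ge\sqrt{\mu\ell}/5$. Call $z$ low if $Y_z\le\mu-\psi/10$. Since $\operatorname{artanh}b\le b+b^3$, half the log-likelihood ratio of a low symbol is at most

$$-\Delta/10+\mu b^3=-\Delta/10+o(\Delta).$$

For integers $y\ge1$, Stirling's bound gives

$$\Pr(\mathrm{Poi}(\mu)=y)\ge(e\sqrt y)^{-1}e^{-(y-\mu)^2/\mu}.$$

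For large $d$, the interval $[\mu-\psi/5,\mu-\psi/10]$ contains at least $\sqrt\mu$ integers, so it has $\mathrm{Poi}(\mu)$-probability at least $d^{-1/25}/e$. When $\theta_z=-1$, the count $Y_z$ is stochastically smaller than $\mathrm{Poi}(\mu)$.

In both cases, symbols are low independently with probability at least $d^{-1/25}/6$, and low symbols have posterior mean at most $-\Delta/20$. By the Chernoff and Hoeffding inequalities, naming $\lceil d^{0.9}\rceil$ low symbols succeeds with probability $1-O(1/d)$.

*Return to the class.* Condition on $\sum_z\theta_z=0$. This event has probability of order $d^{-1/2}$, so both exceptional probabilities above remain $O(d^{-1/2})$. Let $P^{(j)}(z)=(1+a\theta_z)/d$, with $\theta_z=0$ on the leftover symbol if $d$ is odd, and let the other sources be uniform. The resulting tuple lies in $\mathcal M_{1/2}(\alpha)$.

The counts $X$, $X^0$ and $Y$ now describe Poisson samples of mean sizes $2n_j$, $2n_0$ and $N/2$. The leftover symbol and the other sources can be simulated without knowing $\theta$. Thus, except with probability $o(1)$, the data can be generated from $(X,X^0)$, and $Y$ can be generated from $N$ target samples.

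A converter with error $\delta$ would then give a rule based on $(X,X^0)$ that succeeds with probability at least $1-\delta-o(1)$. Hence $\delta\ge1-o(1)$, uniformly as $d\to\infty$. ∎

## C Proofs of Theorem 3 and Corollary 4

Let $\Psi$ be the expression in parentheses in (4).

*Achievability in Theorem 3.* Clearly $N^*\ge n_0$. Take $\eta=1/4$ and $N=\lfloor c_1/\Psi\rfloor$, where $c_1\le1/12$ is a small universal constant. Since $P^{(i)}\le3P_\alpha$ and $N\le N_\alpha/12$, condition (3) holds.

If all $\lambda_i\le1$, the first error term in Theorem 2 is absent. Otherwise, let $\lambda_j>1$ be the largest. Then $\alpha_j/n_j>3/(5N)>\Psi$, so the definition of $\Psi$ forces $\alpha_j^2d\log d/n_j^2\le\Psi$. Consequently,

$$\lambda^2\le\frac{3c_1N}{d\log d},\qquad\frac{NP_\alpha(z)}{\lambda^2}\ge\frac{\log d}{6c_1}.$$

For small $c_1$, the first error term is at most $1/20$ for all $d\ge2$.

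Next, $\Psi\le2/\min_{i\ge1}n_i$. So for large $C_0$ the remaining error terms add up to at most $1/20$, and $N\ge c_1/(2\Psi)$.

*Converse in Theorem 3.* Apply Lemma 9 with uniform $R$. Let $\psi$ take two opposite values equally often, and vanish on one symbol if $d$ is odd, so that $|\psi|\le2$. Set

$$a_i=tN_\alpha\alpha_i/n_i\quad(i\ge1),\qquad a_0=\sum_i\alpha_ia_i=t.\tag{9}$$

Then $\sum_{i=0}^kn_ia_i^2=t^2(n_0+N_\alpha)$. Choose $t$ so that this equals $1/20$. Since $|a_i|\le(20n_i)^{-1/2}$ for $i\ge1$, both tuples lie in the class. Thus

$$N^*\le120(n_0+N_\alpha).$$

For $d\ge d_0$, combining this with Lemma 10 for the source that attains the maximum in $\Psi$ gives $N^*\le C(n_0+1/\Psi)$. For $d<d_0$ we have $\Psi\le(1+d_0\log d_0)/N_\alpha$, and the first bound suffices. ∎

*Proof of Corollary 4.* Write $n_*=\min_{i\ge1}n_i\le N_\alpha$. For the first claim, by monotonicity it suffices to take $N=\lfloor(1-3\eta)\frac{1-\gamma}{1+\gamma}N_\alpha\rfloor$ for a fixed small $\eta$. Then (3) holds. Also,

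$$\lambda_i^2\le4N^2\alpha_i^2/n_i^2\le4N/n_i,$$

so $N/\lambda^2$ is at least a constant times $n_*$. The error in Theorem 2 is at most $Cde^{-cn_*/d}+(k+1)e^{-cn_*}$, which tends to zero.

For the second claim, use (9) with $t^2=1/N_\alpha$. Now $\kappa\to0$, so Lemma 9 gives

$$2\sqrt{2\delta_N}\ge e^{-1/2}-e^{-N/(2N_\alpha)}-o(1).\qquad∎$$

## D Proof of Theorem 6

Let $Z\sim\mathcal N(0,1)$ and $q=2s-1$. We use three facts.

**Gaussian smoothing.** Let $|h|\le1$, $\Gamma\sim\mathcal N(0,A)$ with $A\succ0$, and $F(u)=\mathbb Eh(x+uw+\Gamma)$. Put $\theta^2=w^{\mathrm T}A^{-1}w$. Differentiating the Gaussian density and using $\mathbb E\,He_j(Z)^2=j!$ gives

$$\|F^{(j)}\|_\infty\le\sqrt{j!}\,\theta^j.\tag{10}$$

**Quadrature.** If $\|F^{(q)}\|_\infty\le\sqrt{q!}\,\kappa$, then for all real $a,b$,

$$\big|\mathbb E(a+b\zeta)F(\zeta)-\mathbb E(a+bZ)F(Z)\big|\le2\sqrt s\,(|a|+|b|)\,\kappa.\tag{11}$$

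To prove this, note that the Taylor polynomial of $F$ of degree $q-1$ contributes equally to the two expectations. The remainder at $u$ is at most $\kappa|u|^q/\sqrt{q!}$.

Since $He_s^2$ is monic of degree $2s$ and vanishes at $\zeta$, we have $\mathbb E\zeta^{2s}=\mathbb EZ^{2s}-s!$. The absolute moments of orders $q$ and $q+1$ of both variables are therefore at most $(2s-1)!!$. Finally,

$$\frac{((2s-1)!!)^2}{q!}=\prod_{j=1}^{s-1}\frac{2j+1}{2j}\le s,$$

and (11) follows.

**Matrix Chernoff bound** [23, Theorem 1.1]. Let $B$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $L$, with $\|\mathbb EB\|=\mu$. Then

$$\Pr(B\not\preceq2\mu I)\le r(e/4)^{\mu/L}\le re^{-\mu/(3L)}.\tag{12}$$

Adding deterministic summands extends this to $\|\mathbb EB\|\le\mu$. A binomial limit extends it to sums over a finite Poisson process.

### D.1 Part (a)

Supplying extra samples when needed costs at most $\sum_i\Pr(\mathrm{Poi}(n_i/2)>n_i)\le\sum_ie^{-n_i/6}$. The vectors $a_l$ then form a Poisson process, whose intensity $\nu$ satisfies

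$$\int a\,d\nu=g\triangleq\sum_i\beta_ig_i,\qquad\int aa^{\mathrm T}d\nu\preceq4vI,\qquad\|a\|^2\le\frac{4Vv}m\le v.$$

Give the points independent uniform times in $[0,1]$. Let $S_t$ and $B_t$ be the sums of $\xi_la_l$ and $a_la_l^{\mathrm T}$ up to time $t$. Let $\tau$ be the first time that $B_t\not\preceq8vI$, or $\tau=1$ if there is none. Then $B_\tau\preceq9vI$, and (12) gives

$$\Pr(B_1\not\preceq8vI)\le Ve^{-m/(3V)}.$$

Fix a measurable $h:\mathbb R^r\to[0,1]$. For $B\preceq9vI$, define

$$U(t,S,B)=\mathbb Eh\big(S+(1-t)g+\Gamma_B\big),\qquad\Gamma_B\sim\mathcal N(0,\sigma^2(25vI-B)).$$

Since $25\sigma^2=1600s$, the value $U(0,0,0)$ is the expectation of $h$ under the desired Gaussian. On the event $B_1\preceq8vI$, the value $U(1,S_1,B_1)$ is the conditional expectation of $h$ at the output.

Before time $\tau$, the drift of $U(t,S_t,B_t)$ is

$$\int\Big[\mathbb E_\xi U(t,S+\xi a,B+aa^{\mathrm T})-U(t,S,B)-\langle a,\nabla_SU(t,S,B)\rangle\Big]\nu(da),\tag{13}$$

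where we used $\partial_tU=-\langle g,\nabla_SU\rangle$.

Fix $a$, and set $F(u)=U(t,S+\sigma ua,B+aa^{\mathrm T})$. Adding $\sigma Za$ restores exactly the covariance that was removed. This fact and Gaussian integration by parts give

$$\mathbb EF(Z)=U(t,S,B),\qquad\sigma^{-1}\mathbb EZF(Z)=\langle a,\nabla_SU(t,S,B)\rangle.$$

The integrand in (13) is therefore

$$\mathbb E(1+\zeta/\sigma)F(\zeta)-\mathbb E(1+Z/\sigma)F(Z).$$

The covariance in $F$ is at least $16\sigma^2vI$. So (10) holds with $\theta^2\le\|a\|^2/(16v)\le V/(4m)$, and (11) bounds the integrand by $3\sqrt s\,\theta^q$ in absolute value. The absolute value of the drift is at most

$$3\sqrt s\Big(\frac V{4m}\Big)^{s-3/2}\int\frac{\|a\|^2}{16v}\,d\nu\ \le\ \frac{3\sqrt s\,r}4\Big(\frac V{4m}\Big)^{s-3/2}\le\ V\Big(\frac Vm\Big)^{s-3/2}.$$

By Dynkin's formula, the same quantity bounds $|\mathbb EU(\tau,S_\tau,B_\tau)-U(0,0,0)|$. Adding the failure probabilities and taking the supremum over $h$ proves part (a). ∎

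### D.2 Part (b)

Condition on the proposals $z_1,\dots,z_{4N}$. By (12), except with probability $Ve^{-N/V}$, they satisfy $\sum_l\phi(z_l)\phi(z_l)^{\mathrm T}\preceq8NI$. We work on this event.

By the Sherman–Morrison formula, an update subtracts

$$\frac{\sigma^2\phi\phi^{\mathrm T}}{1+\sigma^2\phi^{\mathrm T}A\phi}\preceq\sigma^2\phi\phi^{\mathrm T}$$

from $A^{-1}$. Hence $A\preceq I/(4\sigma^2N)$ throughout.

*One step.* Suppose that $G\sim\mathcal N(g,A)$. Let $b=1$ denote acceptance and $b=-1$ rejection, and let $G'$ be the updated vector. We compare $(b,G')$ with an ideal pair whose components are independent and satisfy

$$\Pr(b)=\tfrac12(1+b\langle g,\phi\rangle),\qquad G'\sim\mathcal N(g,A+\sigma^2ww^{\mathrm T}).$$

Fix a test function $h(b,G')\in[0,1]$, and put $F_b(u)=\mathbb Eh(b,G+\sigma uw)$. Since $A^{-1}w=\phi$, differentiating the density gives

$$F_b'(u)=\sigma\,\mathbb E\big[\langle G-g,\phi\rangle\,h(b,G+\sigma uw)\big].$$

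Without clipping, the expectation of $h$ would therefore be

$$\frac12\sum_{b=\pm1}\mathbb E\Big[(1+b\langle g,\phi\rangle)F_b(\zeta)+\frac b\sigma\big(F_b'(\zeta)-\zeta F_b(\zeta)\big)\Big].$$

If $\zeta$ is replaced by $Z$, the second term vanishes by integration by parts, and the first gives the ideal expectation.

Here (10) holds with $\theta^2=\sigma^2\phi^{\mathrm T}A\phi\le V/(4N)$. Applying (11) to $F_b$ and to $F_b'$ bounds the replacement error by

$$2\sqrt s\,\theta^q\big(1+1/\sigma+\sqrt{2s}\,\theta/\sigma\big)\le3\sqrt s\,\theta^q.$$

To account for clipping, recall that $|\langle g,\phi\rangle|\le1/2$ and $|\zeta/\sigma|\le1/4$. The variable $W=\langle G-g,\phi\rangle$ is a centered Gaussian with variance at most $V/(512N)$. Thus clipping changes the expectation by at most

$$\mathbb E(|W|-\tfrac14)_+\le e^{-16N/V}.$$

*All steps.* In the ideal process, the current vector is Gaussian and independent of all earlier decisions. The one-step errors therefore add, by the triangle inequality and the contraction of TV under randomized maps. Their sum is at most

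$$12N\sqrt s\Big(\frac V{4N}\Big)^{s-1/2}+4Ne^{-16N/V}\le3V\Big(\frac VN\Big)^{s-3/2}+Ve^{-N/V}.$$

The ideal process is rejection sampling from $P_g$ with acceptance rate $1/2$. By Hoeffding's inequality, it accepts fewer than $N$ points with probability at most $e^{-N/2}$. The total error is at most $\epsilon_s(N)$. ∎

Corollary 7 follows by applying both parts to each task alone, for which $v=1/n_i$ and $m=n_i$.

## E Proof of Theorem 5

Let $u=(H+D)^{-1}\mathbf 1$ and

$$N_{\rm src}=\mathbf 1^{\mathrm T}u=u^{\mathrm T}Hu+u^{\mathrm T}Du,$$

so that $N_H=n_0+N_{\rm src}$.

*Part 1.* Let $\psi$ be the first coordinate of $\phi$, and set

$$t^2=\frac1{20N_H},\qquad a_0=t,\qquad a_i=\frac{tu_i}{n_i}\quad(i\ge1).$$

Then

$$\sum_{i=0}^kn_ia_i^2=t^2(n_0+u^{\mathrm T}Du)\le1/20.$$

In particular, $|a_i\psi|\le\sqrt{V/(20\underline n)}\le1/2$ for all $i$.

Since $Hu+Du=\mathbf 1$, we have $a_i-a_0=-t(Hu)_i$. For every $\beta\in\mathbb R^k$, the Cauchy–Schwarz inequality gives

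$$\Big(\sum_i\beta_i(a_i-a_0)\Big)^2\le t^2(u^{\mathrm T}Hu)(\beta^{\mathrm T}H\beta)\le\beta^{\mathrm T}H\beta.$$

Both tuples in Lemma 9 therefore belong to $\mathcal G(H)$, and $\delta_N>1/10$ whenever $N\ge120N_H$.

*Parts 2 and 3.* If $n_0\ge N_H/2$, return the target samples. Otherwise $N_{\rm src}\ge N_H/2$, and we use the source weights $\beta=u/N_{\rm src}$. They sum to one and satisfy

$$\beta^{\mathrm T}H\beta+v=1/N_{\rm src}.$$

Run Algorithm 2, and add independent Gaussian noise to raise the nominal covariance to $\tau I$, where $\tau=1600s/N_{\rm src}$. The nominal mean $\sum_i\beta_ig_i$ is within $N_{\rm src}^{-1/2}$ of $g_0$. Replacing it by $g_0$ costs at most $(2\pi\tau N_{\rm src})^{-1/2}<1/100$ in TV.

Put $N=\lfloor1/(768s\tau)\rfloor$. Add further noise to reach covariance $I/(768sN)$, and run Algorithm 3. For large $C_0$ we have $\sum_{i\ge1}e^{-n_i/6}\le1/100$. Provided that $m,N\ge4V$, Theorem 6 bounds the total error by

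$$\epsilon_s(m)+\epsilon_s(N)+1/50,$$

where $m\ge\underline n$ and $N\asymp N_H/s^2$.

For part 2, take $s=2+\lceil1/\rho\rceil$. If $x\ge KV^{1+\rho}$ with $K\ge4$, then

$$\epsilon_s(x)\le3K^{-1/2}+3Ve^{-KV^\rho/3}.$$

This is at most $1/50$ for all $V\ge1$ once $K$ is large in terms of $\rho$. A large $C_\rho$ puts both $m$ and $N$ in this range.

For part 3, take $s=2+\lceil\log V\rceil$. If $x\ge KV\log(eV)$ with $K\ge4$, then

$$\epsilon_s(x)\le3K^{-1/2}+3V(eV)^{-K/3}.$$

This is at most $1/50$ for a universal $K$. The hypothesis $\underline n\ge CV\log^3(eV)$ puts both $m$ and $N$ in this range.

In each case the total error is below $1/10$, so $N^*(\mathcal G(H))\ge N$. ∎
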